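# On the Method of Multipliers as a Global Method for Quadratic Problems with Exact Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classical method of multipliers for nonconvex quadratically constrained quadratic problems, including the rank-$p$ factorization of a semidefinite program. Each augmented Lagrangian is minimized only locally, and any sufficiently accurate second order stationary point may be returned. Suppose that the semidefinite relaxation has a complementary primal-dual pair whose dual slack matrix has nullity at most $p$. We show that, for every fixed penalty parameter *below* an explicit threshold and from every starting multiplier, the constraint violation tends to zero and the cost tends to the global minimum. The constant in the threshold is sharp. Suppose instead only that the optimal set of the relaxation is nonempty, bounded, and made up of matrices of rank at most $p$. Then the same conclusion holds in the Cesàro mean for one decreasing penalty sequence that is independent of the data, and for every fixed penalty parameter if the problem is a system of equations. Under these hypotheses the problem may have exponentially many nonglobal local minima, and the penalty method may be trapped.

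## 1. Introduction

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, let $b\in R^m$, and consider the following problem in the $n\times p$ matrix $U$:

$$
\begin{aligned}&\text{minimize } f(U)=\langle C,UU'\rangle\\ &\text{subject to } h_i(U)=\langle A_i,UU'\rangle-b_i=0,\qquad i=1,\dots,m.\end{aligned}\tag{1}
$$

Here prime denotes transposition and $\langle\cdot,\cdot\rangle$ is the trace inner product. For $p=1$ this is the general quadratic problem with quadratic equality constraints, since linear terms can be absorbed by an extra variable $x_0$ with $x_0^2=1$. For general $p$ it is the Burer–Monteiro factorization [6] of the semidefinite program

$$
\text{minimize } \langle C,X\rangle\quad\text{subject to } X\succeq0,\quad \langle A_i,X\rangle=b_i,\quad i=1,\dots,m,\tag{2}
$$

which we call the relaxation of (1).

The method of multipliers [14], [23], which is also the algorithm used in [6], finds a local minimizer $U_k$ of

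$$
L(U,y_k,c_k)=f(U)+y_k'h(U)+\frac{c_k}{2}\|h(U)\|^2\tag{3}
$$

and then sets

$$
y_{k+1}=y_k+c_kh(U_k).\tag{4}
$$

The penalty method keeps $y_k=0$ and lets $c_k\to\infty$.

Bertsekas [2] compared the two methods for smooth nonconvex problems. Near a regular local solution, and for large $c_k$, he proved that (4) converges from any multiplier in a given bounded set, with a much better rate estimate than the penalty method. He also pointed out what this leaves open. The minimization routine may move from one local minimum to another, and his analysis then gives no reason to prefer either method. Later work has weakened the local hypotheses [13], has established convergence to stationary points [18], and has established convergence to global solutions when the subproblems are solved to asymptotic global optimality (see [12]).

We show that, for problem (1), the two methods differ in the solutions that they can reach. Suppose that (2) has a dual solution $\bar y$ certifying that all its solutions have rank at most $p$. Then there is an explicit $\bar c>0$ such that

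$$
\|y_{k+1}-\bar y\|^2+c_k^2\|h(U_k)\|^2\le\|y_k-\bar y\|^2\qquad\text{whenever } c_k\le\bar c,\tag{5}
$$

*whichever local minimizer $U_k$ is returned*. This is the familiar estimate for convex programs [24]. It leads to convergence to the global minimum, with no restriction on the starting point in either set of variables. The requirement on $c_k$ is the reverse of that in [2], and it disappears when $C=0$. We then remove the dual solution from the hypotheses, at the price of convergence in the mean.

The closest earlier results concern the local minima of (1). Under regularity or genericity conditions these are global when $p$ exceeds about $\sqrt{2m}$ [7], [5], [3], [10]. Waldspurger and Waters [27] showed that this order of $p$ cannot be lowered in general, even if (2) has a unique solution of rank one. For smaller $p$, nonglobal minima have been excluded in particular models, such as synchronization [17] and phase retrieval [19], under quantitative conditions that relate $p$ to the data. Ding, Lu and Yang [11] analyze low-rank augmented Lagrangian subproblems when the multiplier is already near a strictly complementary dual solution.

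Our results allow nonglobal minima both in (1) and in the subproblems, and they apply when $p$ equals the rank of the solution. To our knowledge no such result was available for the iteration (3), (4). There are other low-storage algorithms for (2), which adjust the rank or run a separate dual method [20], [28], and we do not claim a better complexity than theirs.

Two ingredients of the proof are known. Testing the second order condition along the last singular vector of $U$ goes back to [6], [15], [3]. Comparing that condition with a dual certificate is the approach of [17], [19]. The new element is an error bound for an arbitrary second order point (Lemma 1) that has exactly the form needed by the iteration (4).

The results are stated in § 2 and proved in § 3. Section 4 contains the comparison with the penalty method and shows the limits of the results. Inequality constraints are treated in § 5, and applications in § 6.

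## 2. The algorithm and its convergence properties

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. To exclude a trivial case we assume $b\ne0$. Put

$$
\mathcal AX=(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle)',\qquad S(y)=C+\sum_{i=1}^m y^iA_i,
$$

$$
\alpha=\max\{\|\mathcal A(uz'+zu')\| : u,z\in R^n,\ \|u\|=\|z\|=1\}.
$$

With $S=S(y+ch(U))$, the derivatives of $L$ with respect to $U$ are

$$
\nabla L=2SU,\qquad \nabla^2L[Z,Z]=2\langle S,ZZ'\rangle+c\|\mathcal A(UZ'+ZU')\|^2.\tag{6}
$$

The algorithm starts from an arbitrary $y_1\in R^m$ and repeats two steps.

*Step 1.* Given $c_k>0$ and $\varepsilon_k\in[0,1]$, find any $U_k$ such that

$$
(1+\|U_k\|)\,\|\nabla L(U_k,y_k,c_k)\|\le\varepsilon_k^{3/2},\qquad \nabla^2L(U_k,y_k,c_k)\succeq-\varepsilon_kI.\tag{7}
$$

*Step 2.* Define $y_{k+1}$ by (4).

Every local minimizer satisfies (7) with $\varepsilon_k=0$. No relation between $U_k$ and $U_{k-1}$ is required, and the multipliers are not safeguarded.

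Let $f^*$ be the optimal value of the relaxation (2), and let $\Omega$ be its optimal set. We use one or the other of the following assumptions.

**A.** The set $\Omega$ is nonempty and bounded, and all its elements have rank at most $p$.

**B.** There are a feasible matrix $\bar X$ of (2) and a vector $\bar y$ such that $\bar S=S(\bar y)$ satisfies $\bar S\succeq0$, $\bar S\bar X=0$, and $r=\dim\ker\bar S\le p$.

Under B we have $\langle C,X\rangle+\bar y'(\mathcal AX-b)=\langle C,\bar X\rangle+\langle\bar S,X\rangle$ for all $X$. Hence $\bar X\in\Omega$, all elements of $\Omega$ have rank at most $r$, and

$$
f(U)+\bar y'h(U)=f^*+\langle\bar S,UU'\rangle.\tag{8}
$$

Conversely, A implies B if (2) has a strictly complementary primal-dual pair. Under either assumption $f^*$ is the global minimum of (1), attained exactly at those $U$ with $UU'\in\Omega$.

When $\Omega$ is nonempty and bounded, $L$ is coercive in $U$ (see (18) below). Local minimizers then exist, and for $\varepsilon_k>0$ a second order method such as that of [21] reaches (7) in finitely many steps.

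It may help to see first why a small penalty parameter is useful. By (6), the matrix $S(y_{k+1})$ at a local minimizer annihilates $U_k$. If it were positive semidefinite, $U_kU_k'$ would minimize the convex augmented Lagrangian of (2). The penalty term allows it to have negative eigenvalues of order $c_k$. This observation alone would suggest convergence only up to an error. We shall see, however, that the resulting error is at most proportional to $c_k\langle\bar S,U_kU_k'\rangle$, so that for small $c_k$ the last term of (8) absorbs it.

Under B, let $\mu$ be the least positive eigenvalue of $\bar S$ (any positive number if $\bar S=0$), and define

$$
\bar c=\frac{2p\,\mu}{r\,\alpha^2\|\bar X\|_2},\qquad M(c)=\frac{1+(3+c\alpha^2)\operatorname{tr}\bar X}{2}.\tag{9}
$$

**PROPOSITION 1.** *Let* B *hold. Every sequence generated by the algorithm satisfies*

$$
\|y_{k+1}-\bar y\|^2+c_k^2\|h(U_k)\|^2+2c_k\Big(1-\frac{c_k}{\bar c}\Big)\langle\bar S,U_kU_k'\rangle\le\|y_k-\bar y\|^2+2c_kM(c_k)\varepsilon_k.\tag{10}
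$$

*Suppose that $c_k=c<\bar c$ for all $k$ and that $\sum\varepsilon_k<\infty$. Then the following hold.*

(a) *The sequence $\{y_k\}$ is bounded, $h(U_k)\to0$, $f(U_k)\to f^*$, and*

$$\min_{k\le K}\big(\|h(U_k)\|+|f(U_k)-f^*|\big)=O(K^{-1/2}).$$

*If $\Omega$ is bounded, the distance from $U_k$ to the set of global minimizers of* (1) *tends to zero.*

(b) *If $\Omega$ is bounded, $\varepsilon_k=0$ for all $k$, and the gradients $\nabla h_i$ are linearly independent at every global minimizer, then $y_k\to\bar y$ at a linear rate.*

*When $C=0$, the restriction $c<\bar c$ can be omitted from* (a).

The next result needs neither a dual solution nor strict complementarity. Under A, let $\bar X$ be an element of $\Omega$ of maximal rank, and let $N$ be the orthogonal projector onto its null space. We call the relaxation *sharp* if, for some $\mu>0$,

$$
\langle C,X\rangle-f^*\ge\mu\langle N,X\rangle\qquad\text{for all feasible }X.\tag{11}
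$$

**PROPOSITION 2.** *Let* A *hold. Every sequence generated by the algorithm satisfies*

$$
\lim_{K\to\infty}\frac1K\sum_{k=1}^K\big(\|h(U_k)\|+|f(U_k)-f^*|\big)=0\tag{12}
$$

*in each of the following cases:*

(a) *$c_k=1/j$ for $2^{j-1}\le k<2^j$, $j=1,2,\dots$, and $\varepsilon_k\le c_k^2$;*

(b) *$C=0$, $c_k$ is any positive constant, and $\varepsilon_k\to0$;*

(c) *the relaxation is sharp, $c_k$ is a sufficiently small positive constant, and $\varepsilon_k\to0$.*

*In each case the distance from $U_k$ to the set of global minimizers tends to zero along a set of indices of density one.*

Case (a) is a single algorithm, with no parameter depending on the data, that applies to every problem satisfying A. Case (b) says that the method solves a system of quadratic equations whenever the positive semidefinite solutions of the lifted system form a nonempty bounded set of matrices of rank at most $p$.

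## 3. Proofs of Propositions 1 and 2

Both proofs rest on the following lemma.

**LEMMA 1.** *Let $N$ be an orthogonal projector whose kernel has dimension $r\le p$. Let $\bar X\succeq0$ satisfy $N\bar X=0$, and put*

$$\theta=\frac{r\alpha^2\|\bar X\|_2}{2p}.$$

*If $U$ satisfies* (7) *for $y,c,\varepsilon$, then $S=S(y+ch(U))$ satisfies*

$$
\langle S,UU'-\bar X\rangle\le c\,\theta\,\|NU\|^2+M(c)\,\varepsilon.\tag{13}
$$

*Proof.* Let $\sigma$ be the minimum of $\|Uv\|$ over unit vectors $v\in R^p$, and let $v$ attain it. Taking $Z=zv'$ in (6) and using (7), we get $2z'Sz+c\alpha^2\sigma^2\|z\|^2\ge-\varepsilon\|z\|^2$ for all $z$. Together with the first condition in (7), this gives

$$
S\succeq-\tfrac12(c\alpha^2\sigma^2+\varepsilon)I,\qquad \|SU\|\le\tfrac12\varepsilon^{3/2},\qquad \langle S,UU'\rangle\le\tfrac12\varepsilon.\tag{14}
$$

If $\sigma^2\le\varepsilon$, then $\langle S,\bar X\rangle\ge-\frac12(c\alpha^2+1)\varepsilon\operatorname{tr}\bar X$, and (13) follows.

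Suppose now that $\sigma^2>\varepsilon$, so that $U$ has rank $p$. Let $P$ be the orthogonal projector onto the range of $U$, and put $Q=I-P$ and $\Pi=I-N$. The number

$$\tau=\operatorname{tr}(Q\Pi)=r-\operatorname{tr}(P\Pi)$$

lies in $[0,r]$, and

$$
\operatorname{tr}(NP)=p-\operatorname{tr}(P\Pi)=p-r+\tau .
$$

Since $(p-r)(r-\tau)\ge0$, it follows that $p\tau\le r\operatorname{tr}(NP)$. We also have $\bar X\preceq\|\bar X\|_2\Pi$ and $UU'\succeq\sigma^2P$. Therefore

$$
\sigma^2\operatorname{tr}(Q\bar XQ)\le\sigma^2\|\bar X\|_2\,\tau\le\frac rp\|\bar X\|_2\,\sigma^2\operatorname{tr}(NP)\le\frac rp\|\bar X\|_2\|NU\|^2 .
$$

Combining this with (14), we obtain

$$
\langle S,Q\bar XQ\rangle\ge-c\theta\|NU\|^2-\tfrac12\varepsilon\operatorname{tr}\bar X .
$$

Finally, $\bar X-Q\bar XQ=P\bar X+Q\bar XP$ and $\|SP\|_2\le\|SU\|/\sigma\le\varepsilon/2$. Hence

$$
|\langle S,\bar X-Q\bar XQ\rangle|\le2\|SP\|_2\operatorname{tr}\bar X\le\varepsilon\operatorname{tr}\bar X .
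$$

The last two displays and the bound on $\langle S,UU'\rangle$ in (14) give (13). Q.E.D.

From now on we abbreviate $h_k=h(U_k)$, $f_k=f(U_k)$ and $X_k=U_kU_k'$. For any $\bar X\in\Omega$,

$$
f_k+y_{k+1}'h_k=f^*+\langle S(y_{k+1}),X_k-\bar X\rangle .\tag{15}
$$

Thus, when $\bar X$ and $N$ are as in Lemma 1,

$$
f_k+y_{k+1}'h_k\le f^*+c_k\theta\|NU_k\|^2+M(c_k)\varepsilon_k.\tag{16}
$$

We shall also use the following consequence of (4), valid for every $\hat y\in R^m$:

$$
2c_k(y_{k+1}-\hat y)'h_k=\|y_{k+1}-\hat y\|^2-\|y_k-\hat y\|^2+c_k^2\|h_k\|^2.\tag{17}
$$

**LEMMA 2.** *If $\Omega$ is nonempty and bounded, there are $y^\circ$ and $\lambda>0$ with $S(y^\circ)\succeq\lambda I$. Consequently, for all $U$,*

$$
f(U)+(y^\circ)'h(U)\ge\lambda\|U\|^2-b'y^\circ.\tag{18}
$$

*Proof.* Otherwise the affine set $\{S(y)\}$ misses the open cone of positive definite matrices. Separating the two sets gives $D\succeq0$, $D\ne0$, with $\mathcal AD=0$ and $\langle C,D\rangle\le0$. Then $\Omega$ contains a ray in the direction $D$, which is a contradiction. The left side of (18) equals $\langle S(y^\circ),UU'\rangle-b'y^\circ$. Q.E.D.

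By (18), when $\Omega$ is nonempty and bounded, any sequence with $h\to0$ and $f\to f^*$ is bounded. All its cluster points are then global minimizers of (1).

*Proof of Proposition 1.* Let $N$ be the orthogonal projector onto the range of $\bar S$. Then $N\bar X=0$, $\bar S\succeq\mu N$ and $\bar c=\mu/\theta$. Hence $\theta\|NU_k\|^2\le\langle\bar S,X_k\rangle/\bar c$. Subtracting (8) from (16) gives

$$
(y_{k+1}-\bar y)'h_k\le-\Big(1-\frac{c_k}{\bar c}\Big)\langle\bar S,X_k\rangle+M(c_k)\varepsilon_k.\tag{19}
$$

Multiplying by $2c_k$ and using (17), we obtain (10).

(a) Summation of (10) shows that $\{y_k\}$ is bounded and that $\sum(\|h_k\|^2+\langle\bar S,X_k\rangle)<\infty$. By (8), $f_k-f^*=\langle\bar S,X_k\rangle-\bar y'h_k$. The assertions follow from this and the remark after Lemma 2.

If $C=0$, then B remains true when $\bar y$ is replaced by $s\bar y$ with $s>0$. This multiplies $\bar c$ by $s$, so every $c$ is covered.

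(b) The set of global minimizers is compact and $U_k$ approaches it. Hence there is $\gamma>0$ such that $\|\sum_iw^iA_iU_k\|\ge\gamma\|w\|$ for all $w$ and all large $k$. Since $S(y_{k+1})U_k=0$, the choice $w=y_{k+1}-\bar y$ gives

$$
\gamma^2\|y_{k+1}-\bar y\|^2\le\|\bar SU_k\|^2\le\|\bar S\|_2\langle\bar S,X_k\rangle .
$$

Inserting this in (10) gives $(1+\kappa)\|y_{k+1}-\bar y\|^2\le\|y_k-\bar y\|^2$ for some $\kappa>0$ and all large $k$. Q.E.D.

*Proof of Proposition 2.* The idea is to replace $\bar y$ by approximate dual solutions of a perturbed relaxation.

If $X\in\Omega$, then $(X+\bar X)/2\in\Omega$, and the range of this matrix is the sum of the two ranges. Maximality of the rank of $\bar X$ therefore gives $\langle N,X\rangle=0$ on $\Omega$. Lemma 1 applies with $r=\operatorname{rank}\bar X$, and $\theta>0$ because $b\neq0$. Let $M$ be an upper bound for the numbers $M(c_k)$.

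For $0\le t<\lambda$, let $v(t)$ be the optimal value of (2) with $C$ replaced by $C-tN$. Since $S(y^\circ)-tN\succ0$, semidefinite duality [26, Thm. 3.1] shows that this value is attained, at $X(t)$ say, and that

$$
v(t)=\sup\{-b'y: S(y)\succeq tN\}.\tag{20}
$$

For $t>0$ put $\Delta(t)=(f^*-v(t))/t$. From $v(t)\le f^*\le\langle C,X(t)\rangle$ we get

$$0\le\Delta(t)\le\langle N,X(t)\rangle .$$

Moreover, $(\lambda-t)\operatorname{tr}X(t)\le f^*+b'y^\circ$. Thus $X(t)$ stays bounded as $t\to0$, and its cluster points lie in $\Omega$. It follows that

$$
\Delta(t)\to0\quad\text{as }t\to0.\tag{21}
$$

Consider an interval of indices $J=\{k_0,\dots,k_1-1\}$ on which $c_k=c$, and suppose that $t=2c\theta<\lambda$. Given $\delta>0$, choose by (20) a vector $\hat y$ with

$$
S(\hat y)\succeq tN,\qquad -b'\hat y\ge v(t)-\delta.\tag{22}
$$

Then

$$f_k+\hat y'h_k\ge t\|NU_k\|^2+f^*-t\Delta(t)-\delta .$$

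Subtract this from (16), apply (17), and sum over $J$. With $w_k=\|h_k\|^2+2\theta\|NU_k\|^2$, the result is

$$
\|y_{k_1}-\hat y\|^2+c^2\sum_Jw_k\le\|y_{k_0}-\hat y\|^2+2c\sum_J\big(t\Delta(t)+\delta+M\varepsilon_k\big).\tag{23}
$$

Next, (16) and (17) with $\hat y=0$ give

$$
\sum_J(f_k-f^*)\le\frac{\|y_{k_0}\|^2}{2c}+\sum_J\Big(\frac c2w_k+M\varepsilon_k\Big).\tag{24}
$$

For a bound in the other direction, apply (20) with $t=0$. For each $\eta>0$ it gives a vector $y^\eta$ such that $f^*-f_k\le\eta+\|y^\eta\|\,\|h_k\|$ for all $k$. Hence

$$
|f_k-f^*|\le(f_k-f^*)+2\eta+2\|y^\eta\|\,\|h_k\|.\tag{25}
$$

*Cases* (b) *and* (c). In case (c), inequality (11) gives $\Delta(t)=0$ for $t\le\mu$. We take $c$ so small that $2c\theta<\min\{\lambda,\mu\}$. In case (b), we can make $\lambda$ arbitrarily large by scaling $y^\circ$, and $\Delta=0$ because every feasible matrix belongs to $\Omega$.

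In both cases take $J=\{1,\dots,K\}$, divide (23) by $K$, let $K\to\infty$, and then let $\delta\to0$. The mean of $w_k$ tends to zero, and hence so does the mean of $\|h_k\|$. By (24), the upper limit of the mean of $f_k-f^*$ is at most zero. Since $\eta$ in (25) is arbitrary, (12) follows.

*Case* (a). For large $j$ take

$$J_j=\{2^{j-1},\dots,2^j-1\},\qquad c=1/j,\qquad t_j=2\theta/j,\qquad \delta=t_j^2,$$

and let $\hat y_j$ be the vector of least norm satisfying (22). The least norm in (22), with $\delta=t^2$, is a semialgebraic function of $t\in(0,\lambda)$. Such a function is bounded by a power of $1/t$ near zero [4, § 2.6]. Hence $\|\hat y_j\|$ grows at most polynomially in $j$.

Put $\rho_j=2^{j/2}/j$ and $R_j=\|y_{2^j}\|$. By (21), the last term of (23) is $o(\rho_j^2)$. Therefore

$$
R_j\le R_{j-1}+2\|\hat y_j\|+o(\rho_j)=R_{j-1}+o(\rho_j).
$$

Since $\rho_j\to\infty$ and $\sum_{i\le j}\rho_i=O(\rho_j)$, we get $R_j=o(\rho_j)$. Returning to (23), we find that

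$$\sum_{J_j}w_k=o(2^j),$$

and so also $\sum_{J_j}\|h_k\|=o(2^j)$. The right side of (24) is at most $jR_{j-1}^2/2+o(2^j)=o(2^j)$. By (25),

$$
\sum_{J_j}\big(\|h_k\|+|f_k-f^*|\big)=o(2^j),
$$

which implies (12).

A nonnegative sequence whose means tend to zero converges to zero along a set of density one. The last assertion therefore follows from the remark after Lemma 2. Q.E.D.

## 4. Comparison with the penalty method, and limits of the results

The first example shows that the hypotheses of § 2 do not exclude nonglobal minima of the subproblems, and that the multiplier iteration is essential.

*Example 1.* Let $n=2$, $p=1$, $C=0$, and

$$
h(x)=(x_1^2+x_2^2-1,\ \ x_2^2,\ \ 2x_1x_2)'.
$$

The only feasible matrix of the relaxation is $\operatorname{diag}(1,0)$. Assumption A holds, and B holds with $\bar y=(0,1,0)'$. By Proposition 1, the method of multipliers approaches the solution set $\{(\pm1,0)\}$ for every fixed $c$, every $y_1$, and every choice of local minimizers.

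At the infeasible point $x^\circ=(0,1/\sqrt2)$, the function $\frac12\|h\|^2$ has gradient zero and Hessian $\operatorname{diag}(1,4)$. Thus $x^\circ$ is a strict local minimizer of the penalty function for every $c$, and the penalty method can stay there forever.

By the implicit function theorem, $L(\cdot,y,c)$ has a strict local minimizer tending to $x^\circ$ as $y/c\to0$. Hence every method that keeps $y_k$ bounded and lets $c_k\to\infty$ can also be trapped.

The second example shows that the upper bound on $c$ is needed when $C\neq0$, and that its constant is sharp.

*Example 2.* Let $n=2$, $p=1$, $\beta>0$, and

$$
f(x)=x_2^2,\qquad h(x)=\big(\beta(x_1^2+x_2^2-1),\ \ 2x_1x_2\big)'.
$$

Assumption B holds with $\bar X=\operatorname{diag}(1,0)$, $\bar y=0$ and $\mu=r=1$. We have $\alpha^2=4(1+\beta^2)$, so that

$$\bar c=\frac1{2(1+\beta^2)}.$$

The point $x=(0,1)$ is feasible but not optimal. For $y=(-1/\beta,0)'$, the gradient of $L$ vanishes there, and the Hessian is $\operatorname{diag}(4c-2,\,4c\beta^2)$. For every $c>1/2$ this pair is therefore a fixed point of the algorithm. Letting $\beta\to0$ shows that the factor 2 in the definition of $\bar c$ cannot be replaced by a larger constant.

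Finally, a method with small penalty parameters cannot do better than the relaxation.

**PROPOSITION 3.** *Let $\Omega$ be nonempty and bounded, and suppose that it contains no matrix of rank at most $p$. Then there is $c_0>0$ with the following property. If $c_k\le c_0$ for all large $k$, $\sum c_k=\infty$ and $\varepsilon_k\to0$, then*

$$
\liminf_{K\to\infty}\ \frac{\sum_{k\le K}c_k\|h(U_k)\|}{\sum_{k\le K}c_k}>0.
$$

*Proof.* There are $\gamma,\Gamma>0$ such that, for all $U$,

$$
f(U)+\Gamma\|h(U)\|\ge f^*+\gamma(1+\|U\|^2).\tag{26}
$$

Outside a large ball this follows from (18). On the ball it follows by compactness, for small $\gamma$ and large $\Gamma$, because $f>f^*$ wherever $h=0$.

Take any $\bar X\in\Omega$ and let $c_0=2\gamma/(\alpha^2\operatorname{tr}\bar X)$. The bounds (14) do not depend on $\bar X$, and $\sigma\le\|U\|$. With (15) they give, for large $k$,

$$f_k+y_{k+1}'h_k\le f^*+\gamma\|U_k\|^2+o(1).$$

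By (26), $\Gamma\|h_k\|\ge\gamma+y_{k+1}'h_k-o(1)$. Multiply by $c_k$ and sum. By (17) with $\hat y=0$, the partial sums of $c_ky_{k+1}'h_k$ are bounded below. The lower limit is therefore at least $\gamma/\Gamma$. Q.E.D.

For nonempty bounded $\Omega$, Propositions 2 and 3 leave open only the case in which some, but not all, elements of $\Omega$ have rank at most $p$. We make no claim there. That case contains solvable instances of the NP-complete partition problem $x_i^2=1$, $(a'x)^2=0$.

## 5. Inequality constraints and convex terms

Squared slack variables are unsuitable here, because they can raise the rank of the solutions of the relaxation. We proceed directly, and at no extra cost treat the problem

$$
\text{minimize } f(U)+\varphi(\mathcal A(UU')),\tag{27}
$$

where $\varphi$ is closed, proper and convex. Inequality constraints correspond to the indicator function of $\{s:s\le b\}$. Least squares and $\ell_1$ fitting terms are also covered.

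The augmented Lagrangian is the minimum over $s$ of

$$
f(U)+\varphi(s)+y'(\mathcal A(UU')-s)+\frac c2\|\mathcal A(UU')-s\|^2.\tag{28}
$$

Let $s_k$ be the minimizing $s$ at $(U_k,y_k)$. Put $h_k=\mathcal AX_k-s_k$ and $y_{k+1}=y_k+ch_k$, so that $y_{k+1}\in\partial\varphi(s_k)$. For inequality constraints this is the usual update $y_{k+1}=\max\{0,y_k+c(\mathcal AX_k-b)\}$.

We impose (7) on the smooth function of $U$ obtained by fixing $s=s_k$ in (28). This function majorizes the augmented Lagrangian and agrees with it at $U_k$. Every local minimizer of the augmented Lagrangian therefore passes the test with $\varepsilon_k=0$.

**PROPOSITION 4.** *Let $\bar X\succeq0$ and $\bar y\in\partial\varphi(\mathcal A\bar X)$ be such that $\bar S=S(\bar y)\succeq0$, $\bar S\bar X=0$ and $r=\dim\ker\bar S\le p$. Define $\bar c$ by* (9), *with $\bar c=\infty$ if the denominator vanishes. If $c<\bar c$ and $\sum\varepsilon_k<\infty$, then $\{y_k\}$ is bounded, $h_k\to0$, and $f(U_k)+\varphi(s_k)$ tends to the global minimum of* (27).

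*Proof.* Let $\bar s=\mathcal A\bar X$ and $f^*=\langle C,\bar X\rangle+\varphi(\bar s)$. By the subgradient inequality at $\bar s$, the cost in (27) is at least $f^*+\langle\bar S,UU'\rangle$. Since $\operatorname{rank}\bar X\le p$, the number $f^*$ is the global minimum.

We have $s_k-\bar s=\mathcal A(X_k-\bar X)-h_k$. The subgradient inequalities at $\bar s$ and at $s_k$ therefore give

$$
\langle\bar S,X_k\rangle-\bar y'h_k\ \le\ f_k+\varphi(s_k)-f^*\ \le\ \langle S(y_{k+1}),X_k-\bar X\rangle-y_{k+1}'h_k.\tag{29}
$$

Lemma 1 holds for any right-hand side $b$, and so it applies with $b=s_k$. It bounds the first term on the right of (29) by $(c/\bar c)\langle\bar S,X_k\rangle+M(c)\varepsilon_k$. Comparing the two ends of (29) now gives (19), and hence (10). Thus $\{y_k\}$ is bounded, while $h_k$ and $\langle\bar S,X_k\rangle$ tend to zero. The convergence of the cost follows from (29). Q.E.D.

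## 6. Some consequences

In the following applications we take the $U_k$ to be arbitrary local minimizers, and $y_1$ to be arbitrary.

*Binary quadratic problems.* Consider minimizing $x'Cx$ subject to $x_i^2=1$, $i=1,\dots,n$. Each of the $2^n$ feasible points is a strict local minimizer satisfying the second order hypotheses of [2]. Each can therefore attract the method when $c$ is large.

Suppose that, for some sign vector $\bar x$, the matrix $C-\operatorname{diag}(\bar x_i(C\bar x)_i)$ is positive semidefinite with second eigenvalue $\mu>0$. In sign synchronization with Gaussian noise this holds with high probability below the threshold for exact recovery [1]. Here $p=r=1$, $\alpha=2$ and $\|\bar X\|_2=n$. For every $c<\mu/(2n)$, Proposition 1 shows that the iterates approach $\{\pm\bar x\}$ and that the multipliers converge linearly.

*Phase retrieval.* Consider the equations $(a_i'x)^2=(a_i'\bar x)^2$ with $\bar x\ne0$. Suppose that $\bar x\bar x'$ is the only positive semidefinite solution of the lifted system. For Gaussian $a_i$ this holds with high probability once $m$ exceeds a constant multiple of $n$ [8]. By Proposition 2(b), with $p=1$ and any fixed $c$, the iterates approach $\{\pm\bar x\}$ along a set of density one.

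*Distance geometry.* Let the rows of $U$ be points in $R^p$, with one further point fixed at the origin, and prescribe some of the mutual distances, not all zero. Suppose that these distances are realized in $R^p$ and determine the configuration up to congruence among configurations of all dimensions. This property is universal rigidity; see [25] for its role in localization. The relaxation then has a single feasible matrix. By Proposition 2(b), for any fixed $c$, the method recovers the configuration along a set of density one while working only in $R^p$.

*Matrix completion.* Let $\bar Z=\sum_{i=1}^r\sigma_iv_iw_i'$ be a singular value decomposition. Let $U$ consist of two stacked blocks $V$ and $W$, each with $p=r$ columns. We minimize $\frac12\|U\|^2$ subject to $VW'$ agreeing with $\bar Z$ on the observed entries, which are not all zero.

Suppose that the usual certificate for nuclear norm minimization exists [9]. This is a matrix $Y=\sum v_iw_i'+Y_\perp$, supported on the observed entries, with $Y_\perp w_i=0$, $Y_\perp'v_i=0$ and $\|Y_\perp\|_2\le\rho<1$. Then B holds with

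$$
\bar S=\frac12\begin{bmatrix}I&-Y\\-Y'&I\end{bmatrix},\qquad \mu\ge\frac{1-\rho}2,\qquad\alpha\le1,\qquad\|\bar X\|_2=2\|\bar Z\|_2 .
$$

Proposition 1 therefore applies for every $c<(1-\rho)/(2\|\bar Z\|_2)$. If $\bar Z$ is the unique completion of least nuclear norm, then $V_kW_k'\to\bar Z$.

*Polynomial problems.* Our last application returns to the hypotheses of [2]. Consider minimizing a polynomial $F(x)$ subject to polynomial equations $H_j(x)=0$, one of which is $\|x\|^2=1$. For $2d$ at least as large as all the degrees, introduce a variable $u_\beta$ for each monomial $x^\beta$ of degree at most $d$. Impose the following quadratic constraints:

- $u_0^2=1$;
- $u_\beta u_\gamma=u_{\tilde\beta}u_{\tilde\gamma}$ whenever $\beta+\gamma=\tilde\beta+\tilde\gamma$;
- all equations $x^\beta H_j=0$ of degree at most $2d$, written as quadratic forms in $u$.

Write $F$ as a quadratic form in $u$ as well. The result is an equivalent problem of the form (1), with $p=1$, whose relaxation is that of Lasserre [16].

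**PROPOSITION 5.** *Suppose that the polynomial problem has a unique global minimizer $\bar x$, at which the constraint gradients are linearly independent and the second order sufficiency condition holds. Then, for all large $d$, the quadratic reformulation satisfies* A *with $p=1$, and its relaxation is sharp. Hence* (12) *holds for every sufficiently small fixed $c$, provided that $\varepsilon_k\to0$.*

*Proof.* A feasible matrix $X$ defines a linear functional $E$ on the polynomials of degree at most $2d$. It satisfies $E[1]=1$, is nonnegative on squares, and vanishes on the multiples of each $H_j$.

We use the following theorem of Nie [22, Thm. 1.1]. Suppose that the constraints include a sphere, and that linear independence and second order sufficiency hold at every global minimizer of a polynomial $G$ on the feasible set. Then, for all large $d$, every such $E$ satisfies $E[G]\ge\min G$.

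By local quadratic growth, uniqueness and compactness, the polynomial $G=F-\rho\|x-\bar x\|^2$ has these properties, with unique minimizer $\bar x$, when $\rho>0$ is small. Hence

$$
E[F]-F(\bar x)\ge\rho\,E[\|x-\bar x\|^2].\tag{30}
$$

Put $q_i=x_i-\bar x_i$. The sphere constraint gives $E[q_i^2\|x\|^{2s}]=E[q_i^2]$ for $s\le d-1$. Expanding $\|x\|^{2s}$ shows that $E[(q_ix^\beta)^2]\le E[q_i^2]$ for $|\beta|\le d-1$.

The polynomials $q_ix^\beta$ span those of degree at most $d$ that vanish at $\bar x$. Their coefficient vectors therefore span the orthogonal complement of $\bar u=(\bar x^\beta)$. If $N$ is the projector onto this complement, then $\langle N,X\rangle\le\kappa E[\|x-\bar x\|^2]$ for some $\kappa$ independent of $X$. Together with (30), this gives $f^*=F(\bar x)$, $\Omega=\{\bar u\bar u'\}$, and (11). Proposition 2(c) completes the proof. Q.E.D.

We have no useful bound on the degree $d$ required here.

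## 7. Conclusions

For quadratic problems satisfying A or B, the difficulty identified in [2], that the minimization routine may wander among local minima, does not prevent convergence. With suitably small penalty parameters, the multiplier iteration carries arbitrary local minimizers to a global solution. The whole sequence converges in cost and constraint violation under B, and it converges in the mean under A. The penalty method has no such property, and neither does the method of multipliers with a large penalty parameter when a cost is present.

The penalty parameter thus plays two opposing roles. A large value speeds convergence to whichever local solution is nearby, while a small value allows the multipliers to dislodge the iterates from solutions that are not global. It remains open whether the means in Proposition 2 can be replaced by the whole sequence.
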